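# Sharp Trade-Off Between Size and Lipschitz Constant for Parameterized Convex Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parameterized max-affine (PMA) and parameterized log-sum-exp (PLSE) networks combine $I$ affine functions of a decision $u\in\mathbb R^m$ whose coefficients depend on a condition $x\in\mathbb R^n$. Their universal approximation theorem bounds neither $I$ nor the Lipschitz constant $\Lambda$ of the coefficients. This study determines how small the two can be together. For targets that are convex and Lipschitz in $u$ and have $r$ bounded derivatives in $x$, the worst-case number of pieces needed for uniform error $\epsilon$ has order

$$\epsilon^{-m/2}\,\max\{1,\ \Lambda^{-r}\epsilon^{-1/2}\}^{\min(n,m)}$$

for all $0<\epsilon\le1\le\Lambda$, with no logarithmic gap. One explicit target attains the lower bound for every $\epsilon$, $\Lambda$, and temperature. Thus, the classical order $\epsilon^{-m/2}$ requires $\Lambda\gtrsim\epsilon^{-1/(2r)}$, and for bounded $\Lambda$, condition-dependent slopes improve on constant slopes by only a constant factor in the worst case. For $r=1$, the same law holds for the mean error.

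## I. Introduction

In conditional decision-making, a cost $f(x,u)$ is minimized over the decision $u$ after the condition $x$ is observed. A surrogate that is convex in $u$ makes this step tractable. For this purpose, Kim and Kim [1] introduced PMA and PLSE networks, in which the slopes and intercepts of max-affine (MA) and log-sum-exp (LSE) networks [2] become functions of $x$. These networks were later used in amortized optimization [3].

Two quantities govern the cost of such a surrogate. The number $I$ of affine pieces is the size of the convex program solved at each decision. The Lipschitz constant $\Lambda$ of the coefficients measures how steep the network that generates them must be. Both occur in the proof of universality: [1, Theorem 2] constructs equi-Lipschitz slopes, and [1, Theorem 3] retains finitely many of them. Both steps use compactness and give no rate.

Each quantity has been studied on its own. A single convex Lipschitz function needs $\Theta(\epsilon^{-m/2})$ pieces in the worst case [4]–[6], and sharp rates in Sobolev norms were recently obtained in [7]. Directions chosen without looking at the target are known to be less efficient [8]. On the other hand, a Lipschitz convex-valued mapping can be exhausted by infinitely many selections with a common Lipschitz constant [9], [10]. One may therefore hope to improve [1] so that $I=O(\epsilon^{-m/2})$ and $\Lambda=O(1)$, at least when $f$ is smooth in $x$.

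This study shows that either improvement is possible alone, that they are incompatible at every order of smoothness, and exactly how one is exchanged for the other. The obstruction is a narrow flat piece of the graph that tilts quickly while the function values change slowly. A matching construction shows that no worse obstruction exists. Lipschitz constraints have been studied for general encoders and decoders [11] and for interpolation of noisy data [12], but those results do not bound the number of affine pieces. To the author's knowledge, the trade-off established here is new.

Section II collects the tools and definitions. Section III states the results, and Section IV concludes. The main proofs are in the appendices.

## II. Preliminaries

Throughout, $X=[-1,1]^n$, $U=[-1,1]^m$, $k=\min(n,m)$, and $r\ge1$ is an integer. Vector norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and $f_x:=f(x,\cdot)$. The letters $c$ and $C$ denote positive constants that depend only on $n,m,r$ and may change between occurrences.

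### A. Set-valued analysis

Let $d_H$ denote the Hausdorff distance. The following result is quoted from [10, Sec. 9.4]. For $\xi\in\mathbb R^d$ and a nonempty closed convex set $\Omega\subset\mathbb R^d$, let $\Pi(\xi,\Omega)$ be the Steiner point of $\{\zeta\in\Omega:\|\zeta-\xi\|\le2\operatorname{dist}(\xi,\Omega)\}$. Then $\Pi(\xi,\Omega)\in\Omega$, and

$$\begin{aligned}\|\Pi(\xi,\Omega)-\xi\|&\le2\operatorname{dist}(\xi,\Omega),\\ \|\Pi(\xi,\Omega)-\Pi(\xi',\Omega')\|&\le C_d\big(\|\xi-\xi'\|+d_H(\Omega,\Omega')\big),\end{aligned}\tag{1}$$

where $C_d$ depends only on $d$.

### B. Convex analysis

A vector $a$ is a *$\delta$-subgradient of $\phi$ at $u$ over $V$* if

$$\phi(v)\ge\phi(u)+\langle a,v-u\rangle-\delta\qquad\text{for all }v\in V.$$

For $\delta=0$, it is a subgradient. A convex 1-Lipschitz function $\phi$ on $U$ has the convex 1-Lipschitz extension $v\mapsto\min_{u\in U}\{\phi(u)+\|v-u\|\}$. Hence it has a subgradient in $\mathbb B$ at every point of $U$. Standard properties of conjugates and proximal maps, and the minimax theorem on compact convex sets, are used as in [16].

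### C. Existing approximators and target classes

A PLSE network [1] with $I$ pieces and temperature $T>0$ is

$$g(x,u)=T\log\sum_{i=1}^I\exp\left(\frac{\langle a_i(x),u\rangle+b_i(x)}{T}\right),\tag{2}$$

where the *slopes* $a_i$ and *intercepts* $b_i$ are continuous. The case $T=0$ denotes the PMA network $\max_i\{\langle a_i(x),u\rangle+b_i(x)\}$. Below, *network* refers to either type. A PLSE network exceeds the PMA network with the same coefficients by an amount in $[0,T\log I]$ [1, Theorem 1].

**Definition 1** (Target class). *The class $\mathcal C_r$ consists of all $f:X\times U\to\mathbb R$ such that i) each $f_x$ is convex and 1-Lipschitz, and ii) each $f(\cdot,u)$ has 1-Lipschitz partial derivatives of all orders $0,\dots,r-1$.*

In particular, $\mathcal C_1$ consists of the parameterized convex functions that are 1-Lipschitz in each argument.

## III. Main Result

For $0<\epsilon\le1\le\Lambda$, define

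$$N_r(\epsilon,\Lambda):=\max\left\{\epsilon^{-m/2},\ \Lambda^{-rk}\epsilon^{-(m+k)/2}\right\}.\tag{3}$$

It is shown that i) order $N_r$ pieces are necessary, ii) order $N_r$ pieces are sufficient, and iii) for $r=1$, averaging the error does not reduce this number.

### A. Lower bound

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(1,2)$ and equals one on $[5/4,7/4]$. Put $h_l=2^{-lr}$, and let $[v]_h$ be the projection of $v\in\mathbb R$ onto $[-h,h]$. Define

$$\varphi(t,v)=|v|+\chi(-2t)\frac{v^2}{2}+\sum_{l\ge1}\chi(2^lt)\Big\{(h_l-|v|)_++\big(2^lt-\tfrac32\big)[v]_{h_l}\Big\},$$

$$f^\star(x,u)=\theta\Big(\sum_{j\le k}\varphi(x_j,u_j)+\frac12\sum_{j>k}u_j^2\Big),\tag{4}$$

where $\theta\in(0,1)$ is a small constant depending only on $n,m,r$. When $2^lt\in[5/4,7/4]$, the graph of $\varphi(t,\cdot)$ has a flat piece of width $2h_l$ whose slope changes at speed $2^l$.

**Theorem 1** (One target is hard for every network). *The function $f^\star$ belongs to $\mathcal C_r$. Let $0<\epsilon\le1\le\Lambda$. If a network $g$ of any temperature $T\ge0$ has $\Lambda$-Lipschitz slopes and $\|g-f^\star\|_\infty\le\epsilon$, then*

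$$I\ge c\,N_r(\epsilon,\Lambda).$$

*Proof.* See Appendix A. ∎

The theorem requires no bound on the magnitudes of the coefficients or on the Lipschitz constants of the intercepts.

### B. Matching upper bound

**Theorem 2** (The lower bound is attained). *Let $f\in\mathcal C_r$ and $0<\epsilon\le1\le\Lambda$. There is a PMA network $g$ with $\Lambda$-Lipschitz slopes and intercepts such that*

$$f-\epsilon\le g\le f,\qquad I\le C\,N_r(\epsilon,\Lambda).$$

*For $\Lambda=1$, the slopes can be chosen constant. The PLSE network with the same coefficients has uniform error at most $\epsilon$ whenever $T\log I\le\epsilon$.*

*Proof.* See Appendix B. ∎

The construction splits the problem at the length $h=\max\{\Lambda^{-r},\sqrt\epsilon\}$. Within a patch of size $h$, nearby conditions share one list of slopes, and $K$ convex functions need only $\sqrt K$ times the classical number. These slopes are valid only on their patch, so they are corrected by (1) to be valid on all of $U$. Pieces are then reused between distant conditions.

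**Corollary 2.1** (The two extremes). *In the worst case over $\mathcal C_r$, as $\epsilon\to0$:*

*i) $I=O(\epsilon^{-m/2})$ is attainable if and only if $\Lambda=\Omega(\epsilon^{-1/(2r)})$.*

*ii) For every fixed $\Lambda\ge1$, the least number of pieces is $\Theta(\epsilon^{-(m+k)/2})$, and constant slopes attain this order.*

*Proof.* Apply Theorems 1 and 2, and note that the second term in (3) is $(\Lambda^r\sqrt\epsilon)^{-k}$ times the first. ∎

### C. Mean error

The fast-tilting pieces of $f^\star$ occupy a small part of the domain, whereas training usually controls an average loss. For Lipschitz targets, the obstruction can be spread over a fixed fraction of the domain.

**Theorem 3** (Lower bound for the mean error). *For every $0<\epsilon\le1\le\Lambda$, there is $f\in\mathcal C_1$ with the following property. If a network $g$ of any temperature has $\Lambda$-Lipschitz slopes, and the mean of $|g-f|$ over $X\times U$ is at most $\epsilon$, then $I\ge c\,N_1(\epsilon,\Lambda)$.*

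*Proof.* See Appendix C. ∎

Together with Theorem 2, this shows that $N_1$ is the exact order on $\mathcal C_1$ in every $L^p$ norm, $1\le p\le\infty$.

### D. Implementation guidelines

In [1], the coefficients are the outputs of an embedded feedforward network. Theorem 1 limits how strongly its weights can be regularized.

**Corollary 1.1** (Weights of the embedded network). *Suppose that the coefficients of $g$ are produced by a feedforward network with 1-Lipschitz activations, and let $P$ be the product of the spectral norms of its weight matrices. If $\|g-f^\star\|_\infty\le\epsilon\le1$, then, for any depth and hidden widths,*

$$\max\{1,P\}\ge c\,\big(I\epsilon^{(m+k)/2}\big)^{-1/(rk)}.$$

*Proof.* Apply Theorem 1 with $\Lambda=\max\{1,P\}$. ∎

**Remark 1** (Comparison with the existing simulations). All dimension pairs tested in [1] have $n\ge m$. In this range, bounding $\Lambda$ doubles the worst-case exponent, from $m/2$ to $m$. However, the quadratic target used there cannot reveal this effect. If $f_x$ is $\mu$-strongly convex, every vector within $\sqrt{2\mu\epsilon}$ of a subgradient is an $\epsilon$-subgradient. A fixed grid of $O((\mu\epsilon)^{-m/2})$ slopes then suffices.

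**Remark 2** (Infinite smoothness). With $h_l=2^{-l^2}$, the target (4) has bounded $x$-derivatives of every order. By (A.2), each fixed $\Lambda$ still requires order $\epsilon^{-(m+k)/2}$ pieces.

## IV. Conclusion

The number of pieces required by PMA and PLSE networks was determined, up to constants, as a joint function of the accuracy and the Lipschitz constant of the coefficients. This gives the limit to which the construction in [1] can be improved in these two quantities, and no choice of temperature overcomes it. The results concern fixed dimensions, and the constants were not optimized. The sharp mean-error law for $r\ge2$ and the number of neurons needed in the embedded network are not determined here.

## Appendix A: Proof of Theorem 1

Three lemmas are used. The first shows that a flat piece of the target forces a nearby slope, with a tolerance that depends on the temperature.

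**Lemma A.1.** *Let $g$ be an MA or LSE function with slopes $a_i$ and temperature $T\ge0$. Let $B$ be an axis-parallel box with side lengths $w_1,\dots,w_m$, and let $L$ be affine with slope $s$. If the mean of $|g-L|$ over $B$ is at most $\gamma$, then some $i$ satisfies*

$$w_j|a_{ij}-s_j|\le C(\gamma+T),\qquad j=1,\dots,m.$$

*Proof.* Let $E=\{\pm w_je_j/4:1\le j\le m\}$. Averaging over the concentric box with half the side lengths gives a point $u$ such that $|g-L|\le\gamma':=(2m+1)2^m\gamma$ at $u$ and on $u+E$. Thus,

$$g(u+w)-g(u)-\langle s,w\rangle\le2\gamma',\qquad w\in E.$$

If $T=0$, a piece active at $u$ satisfies $\langle a_i-s,w\rangle\le2\gamma'$ for all $w\in E$.

If $T>0$, the weights $\pi_i=\exp((\langle a_i,u\rangle+b_i-g(u))/T)$ sum to one, and

$$\sum_i\pi_i\sum_{w\in E}e^{\langle a_i-s,w\rangle/T}=\sum_{w\in E}e^{(g(u+w)-g(u)-\langle s,w\rangle)/T}\le2m\,e^{2\gamma'/T}.$$

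Hence some $i$ satisfies $\langle a_i-s,w\rangle\le2\gamma'+T\log(2m)$ for all $w\in E$. ∎

The second lemma shows that a kink forces a low temperature, however many pieces are used.

**Lemma A.2.** *Let $g$ be a univariate LSE function with temperature $T$. Let $\psi(v)=L(v)+\kappa(v-v_*)_+$, where $L$ is affine and $\kappa>0$. If the mean of $|g-\psi|$ over $[v_*-3d,v_*+3d]$ is at most $\kappa d/216$, then $T\le288\kappa d$.*

*Proof.* Translation and subtraction of an affine function preserve the LSE form and the temperature, so assume $v_*=0$ and $L=0$. Put $v_j=(j-\xi)d$ for $j=-2,\dots,2$. As $\xi$ ranges over $[0,1/3]$, these points sweep disjoint intervals of length $d/3$. Hence some such $\xi$ gives

$$\sum_j|g(v_j)-\psi(v_j)|\le\kappa d/12.$$

Let $(\omega_j)=(1,-4,6,-4,1)$. Since $\sum_j\omega_j\psi(v_j)=(3\xi-2)\kappa d\le-\kappa d$, it follows that

$$\sum_j\omega_jg(v_j)\le-\kappa d/2,\qquad |g(v_j)|\le3\kappa d.$$

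The function $e^{g/T}$ is a positive combination of exponentials $e^{\alpha v}$, each of which satisfies $\sum_j\omega_je^{\alpha v_j}=e^{\alpha v_{-2}}(e^{\alpha d}-1)^4\ge0$. One may assume $T\ge3\kappa d$. Using $|e^t-1-t|\le t^2$ for $|t|\le1$ gives

$$0\le\sum_j\omega_je^{g(v_j)/T}\le-\frac{\kappa d}{2T}+144\Big(\frac{\kappa d}{T}\Big)^2,$$

which proves the claim. ∎

The third lemma shows that a slow slope can stay near a fast one only briefly. Write $a=(a',a'')\in\mathbb R^k\times\mathbb R^{m-k}$. When $k=m$, the second component and the variable $v$ below are omitted.

**Lemma A.3.** *Let $D\subset\mathbb R^k$ be a cube, and let $a:D\to\mathbb R^m$ be $\Lambda$-Lipschitz. Let $\sigma:D\to\mathbb R^k$ multiply all distances by $\nu\ge2\Lambda$. The set of $(y,v)\in D\times\mathbb R^{m-k}$ with*

$$\|a'(y)-\sigma(y)\|\le\alpha,\qquad\|a''(y)-\theta v\|\le\beta$$

*has volume at most $C(\alpha/\nu)^k(\beta/\theta)^{m-k}$.*

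*Proof.* If $y$ and $\tilde y$ satisfy the first inequality, then $\nu\|y-\tilde y\|\le2\alpha+\Lambda\|y-\tilde y\|$, so $\|y-\tilde y\|\le4\alpha/\nu$. For each $y$, the admissible $v$ form a ball of radius $\beta/\theta$. Apply Fubini's theorem. ∎

*Proof of Theorem 1.* The cutoffs in $\varphi$ have disjoint supports. On the support of the $l$th summand, $\varphi(t,\cdot)$ is a convex combination of $|v|$ and a piecewise affine function with successive slopes $-1$, $2^lt-3/2$, and $1$. Elsewhere, it equals $|v|+\chi(-2t)v^2/2$. It is therefore convex and 2-Lipschitz on $[-1,1]$.

For $0\le j\le r$, the $j$th $t$-derivative of the $l$th summand is bounded by $C2^{l(j-r)}$, uniformly in $v$. The series thus converges in $C^{r-1}$. By disjointness of the supports, its partial sums have uniformly bounded $r$th derivatives. Hence $f^\star\in\mathcal C_r$ for sufficiently small $\theta$.

Since $I\ge1$ and $N_r\le\epsilon^{-m}$, it suffices to treat $\epsilon$ below a small constant.

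*Step 1: Temperature.* At $x=0$, the restriction of $f^\star$ to the $u_1$-axis is $\theta|u_1|$. If $T>0$, apply Lemma A.2 with $\kappa=2\theta$ and $d=108\epsilon/\theta$. In all cases, $T\le C\epsilon$.

*Step 2: The first term of (3).* At $x=(-3/4,\dots,-3/4)$, the target equals $\theta\|u\|^2/2$ plus a linear function on $[0,1]^m$. On the cube of side $\sqrt\epsilon$ centered at any $v\in[1/4,3/4]^m$, it is within $C\epsilon$ of its tangent plane at $v$. By Lemma A.1, some $a_i(x)$ lies within $C\sqrt\epsilon$ of $\nabla f^\star_x(v)$. These gradients fill a cube of side $\theta/2$. Comparing volumes gives $I\ge c\epsilon^{-m/2}$.

*Step 3: The second term of (3).* Let $l$ be the least positive integer with $\nu:=\theta2^l\ge2\Lambda$. Then $h:=h_l\ge c\Lambda^{-r}$. Put $D=2^{-l}[5/4,7/4]^k$, and identify $y\in D$ with $(y,0)\in X$. For $v\in[-1/2,1/2]^{m-k}$, let $B_v$ be the cube in $\mathbb R^{m-k}$ with center $v$ and side $\sqrt\epsilon$.

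On $[-h,h]^k\times B_v$, the function $f^\star_y$ is within $C\epsilon$ of an affine function with slope $(\sigma(y),\theta v)$, where $\sigma_j(y)=\theta(2^ly_j-3/2)$. By Lemma A.1, every pair $(y,v)$ has an index $i$ with

$$\|a_i'(y)-\sigma(y)\|\le C\epsilon/h,\qquad\|a_i''(y)-\theta v\|\le C\sqrt\epsilon.\tag{A.1}$$

The pairs have total volume $2^{-(l+1)k}$. By Lemma A.3, one index accounts for volume at most $C(\epsilon/(h2^l))^k\epsilon^{(m-k)/2}$. Therefore,

$$I\ge c\,h^k\epsilon^{-(m+k)/2}.\tag{A.2}$$

Since $h\ge c\Lambda^{-r}$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

The first lemma constructs shared slopes. Its estimate (B.2) is a functional version of the volume-sensitive cap bound of Arya, Arya, da Fonseca, and Mount [13], and rests on their idea of pairing primal and polar volumes. Random sampling followed by repair is Rogers' covering method [14], which was applied to polytopes in [15]. A direct proof is given.

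**Lemma B.1.** *Let $\phi_1,\dots,\phi_K$ be convex 1-Lipschitz functions on $\mathbb R^m$, and let $0<\delta\le1$. There is a set $A\subset2\mathbb B$ with*

$$|A|\le C\min\{\sqrt K\,\delta^{-m/2},\ \delta^{-m}\}$$

*that contains, for every $j$ and every $u\in\mathbb B$, a $\delta$-subgradient of $\phi_j$ at $u$ over $2\mathbb B$.*

*Proof.* Put $\eta=\delta/7$, and first consider one function $\phi$. Let $F=\phi$ on $2\mathbb B$ and $F=+\infty$ elsewhere. Define

$$G(a,u)=F(u)+F^*(a)-\langle a,u\rangle\ge0.$$

The required property of $a$ is $G(a,u)\le\delta$. For $u\in\mathbb B$, let

$$S(u)=\{a:G(a,u)\le\eta\},$$

$$M(u)=u+\{w:|\langle a-\tilde a,w\rangle|\le\eta/2\ \text{ for all }a,\tilde a\in S(u)\}.$$

Choose a subgradient $s\in\mathbb B$ of $\phi$ at $u$. The closed convex set $S(u)$ contains $s+(\eta/3)\mathbb B$. Thus, an $\eta/3$-net of $\mathbb B$ proves the bound $C\delta^{-m}$. Testing the $\eta$-subgradient inequality at $u+a/\|a\|$ shows that $S(u)\subset2\mathbb B$. Consequently, $M(u)\supset u+(\eta/8)\mathbb B$.

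Let $v=u+w\in M(u)$ and $a\in\mathbb R^m$. The function $G(\cdot,u)$ is convex and vanishes at $s$, so $s+\frac{\eta}{\eta+G(a,u)}(a-s)\in S(u)$. Hence

$$|\langle a-s,w\rangle|\le\tfrac12(\eta+G(a,u)).$$

Since $F=F^{**}$, this implies

$$\Delta:=F(v)-F(u)-\langle s,w\rangle=\sup_a\{\langle a-s,w\rangle-G(a,u)\}\in[0,\eta/2].$$

In particular, $M(u)\subset2\mathbb B$. The identity $G(a,v)=G(a,u)+\Delta-\langle a-s,w\rangle$ now gives

$$\tfrac12(\eta+G(a,u))\le\eta+G(a,v)\le2(\eta+G(a,u)).\tag{B.1}$$

By John's theorem, $a_0+\mathcal E\subset S(u)\subset a_0+m\mathcal E$ for some $a_0$ and some centered ellipsoid $\mathcal E$. Then $M(u)\supset u+\frac{\eta}{4m}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. Thus, $\operatorname{vol}S(u)\cdot\operatorname{vol}M(u)\ge c\delta^m$.

Choose a maximal family of points $u_l\in\mathbb B$ with pairwise disjoint sets $M(u_l)$. These sets lie in $2\mathbb B$ and contain balls of radius $\eta/8$. The family is therefore finite, and

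$$\sum_l\frac1{\operatorname{vol}S(u_l)}\le C\delta^{-m}.\tag{B.2}$$

For every $u\in\mathbb B$, the set $M(u)$ meets some $M(u_l)$. Applying (B.1) twice at a common point gives $\eta+G(a,u)\le8\eta$, that is, $G(a,u)\le\delta$, for all $a\in S(u_l)$. It therefore suffices that $A$ meets every $S(u_l)$ for each of the $K$ functions.

Draw $J$ independent uniform points from $2\mathbb B$. A subset of relative volume $q$ is missed with probability $(1-q)^J\le1/(qJ)$. By (B.2), the expected total number of missed sets is at most $CK\delta^{-m}/J$. Take an outcome with at most this many missed sets, and add one point from each. The choice $J=\lceil\sqrt K\,\delta^{-m/2}\rceil$ proves the remaining bound. ∎

**Lemma B.2.** *Let $W\subset\mathbb R^n$ be a cube of side at most $\tau$. Let $\phi_x$, $x\in W$, be convex 1-Lipschitz functions on $\mathbb R^m$ with $\|\phi_x-\phi_y\|_\infty\le C_0\|x-y\|/\tau$. The conclusion of Lemma B.1 holds for this entire family with $|A|\le C\delta^{-(m+k)/2}$, where $C$ also depends on $C_0$.*

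*Proof.* A grid in $W$ gives $K\le C\delta^{-n}$ members such that every $\phi_x$ is uniformly within $\delta/3$ of one of them. Apply Lemma B.1 to these members with accuracy $\delta/3$, and note that $\min\{\delta^{-(n+m)/2},\delta^{-m}\}=\delta^{-(m+k)/2}$. ∎

The smoothness order enters only through the next lemma.

**Lemma B.3.** *Let $f\in\mathcal C_r$, $\lambda\ge1$, and $h\ge\lambda^{-r}$. For all $x,y\in X$ and $u,v\in U$,*

$$|f_x(u)-f_x(v)-f_y(u)+f_y(v)|\le C\lambda\|x-y\|\,(\|u-v\|+h).$$

*Proof.* Put $\psi=f(\cdot,u)-f(\cdot,v)$, so that $|\psi|\le\|u-v\|$. If $r=1$, the claim holds because $\psi$ is 2-Lipschitz and $\lambda h\ge1$.

Let $r\ge2$. For each coordinate axis, $X$ contains a parallel segment of length $1/\lambda$ with endpoint $x$. On this segment, the Taylor polynomial of $\psi$ at $x$ of degree $r-1$ is bounded by $\|u-v\|+2\lambda^{-r}$. Markov's inequality for polynomials gives $|\partial_j\psi(x)|\le C\lambda(\|u-v\|+h)$. Integrating from $x$ to $y$ completes the proof. ∎

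*Proof of Theorem 2.* It suffices to construct slopes such that, for every $(x,u)$, some $a_i(x)$ is an $\epsilon$-subgradient of $f_x$ at $u$ over $U$. Indeed, the intercepts

$$b_i(x)=\min_{v\in U}\{f_x(v)-\langle a_i(x),v\rangle\}\tag{B.3}$$

then give $f-\epsilon\le g\le f$, and $\operatorname{Lip}(b_i)\le1+\sqrt m\operatorname{Lip}(a_i)$. The PLSE statement follows from the comparison after (2).

*Step 1: Constant slopes.* Let $\bar f_x$ be the extension of $f_x$ from Section II-B. Apply Lemma B.2 with $W=X$, $\phi_x(v)=\bar f_x(\sqrt m\,v)/\sqrt m$, and $\delta=\epsilon/\sqrt m$. This gives at most $C\epsilon^{-(m+k)/2}$ constant slopes and 1-Lipschitz intercepts. The theorem is thereby proved for $\Lambda$ below any fixed constant.

For the remaining case, fix $\lambda\ge1$ and put

$$h=\max\{\lambda^{-r},\sqrt\epsilon\},\qquad\tau=h/\lambda.$$

Steps 2–5 construct $C\lambda$-Lipschitz slopes with accuracy $7\epsilon$.

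*Step 2: Localization.* This step uses the functional form of the nearest-point parameterization in [4], [5]. For $z\in Z:=[-2,2]^m$, let

$$p(x,z)=\operatorname*{arg\,min}_{u\in U}\{f_x(u)+\tfrac12\|u-z\|^2\},\qquad s(x,z)=z-p(x,z).$$

Both maps are 1-Lipschitz in $z$, and $s(x,z)$ is a subgradient of $f_x$ at $p(x,z)$ over $U$. Every $u\in U$ equals $p(x,z)$ for some $z\in Z$, because $f_x$ has a subgradient in $\mathbb B$ at $u$.

Write $p=p(x,z)$ and $\tilde p=p(y,z)$. Adding the two subgradient inequalities and applying Lemma B.3 gives

$$\|p-\tilde p\|^2\le f_x(\tilde p)-f_x(p)+f_y(p)-f_y(\tilde p)\le C\lambda\|x-y\|(\|p-\tilde p\|+h).$$

Thus, either $\|p-\tilde p\|\le h$ or $\|p-\tilde p\|\le C\lambda\|x-y\|$. Consequently,

$$\|p(x,z)-p(y,\tilde z)\|+\|s(x,z)-s(y,\tilde z)\|\le C\big(\lambda\|x-y\|+\|z-\tilde z\|+h\big).\tag{B.4}$$

Divide $X$ into equal closed cubes $W$ with side in $[\tau/2,\tau]$. Divide $Z$ into at most $Ch^{-m}$ cubes $Q$ with side at most $h$. Denote the centers by $x_W$ and $z_Q$.

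In Steps 3 and 4, fix $(W,Q)$, and put $p_0=p(x_W,z_Q)$ and $s_0=s(x_W,z_Q)$. By (B.4), there is $R=C_1h$, with a constant $C_1\ge1$, such that

$$\|p(x,z)-p_0\|\le R,\qquad\|s(x,z)-s_0\|\le R\qquad\text{on }W\times Q.$$

*Step 3: Shared slopes on a patch.* On $V=(U-p_0)/R$, define

$$H_x(v)=R^{-2}\big(f_x(p_0+Rv)-f_x(p_0)-R\langle s_0,v\rangle\big).$$

By Lemma B.3,

$$|H_x(v)-H_y(v)|\le C\frac{\|x-y\|}{\tau}\,\|(v,1)\|,\qquad v\in V.\tag{B.5}$$

For $(x,z)\in W\times Q$, put $\bar v=(p(x,z)-p_0)/R\in V\cap\mathbb B$. The function $H_x$ has the subgradient $(s(x,z)-s_0)/R\in\mathbb B$ at $\bar v$. Hence the convex 1-Lipschitz function

$$\phi_x(v)=\min_{w\in V\cap2\mathbb B}\{H_x(w)+\|v-w\|\}$$

equals $H_x$ at $\bar v$. It also satisfies $\phi_x\le H_x$ on $V\cap2\mathbb B$.

By (B.5), Lemma B.2 applies with $\delta=\epsilon/R^2\le1$. It gives $A\subset2\mathbb B$ with $|A|\le C(h^2/\epsilon)^{(m+k)/2}$ such that, for every $(x,z)\in W\times Q$, some $a\in A$ satisfies

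$$H_x(v)\ge H_x(\bar v)+\langle a,v-\bar v\rangle-\delta,\qquad v\in V\cap2\mathbb B.\tag{B.6}$$

*Step 4: Correction to global minorants.* The affine minorants of $H_x$ on $V$ form the nonempty closed convex set

$$\Omega_x=\{\xi\in\mathbb R^{m+1}:\langle\xi,(v,1)\rangle\le H_x(v)\ \text{ for all }v\in V\}.$$

For $\gamma\ge0$,

$$\langle\xi,(v,1)\rangle\le H_x(v)+\gamma\|(v,1)\|\ \text{ on }V\quad\Longrightarrow\quad\operatorname{dist}(\xi,\Omega_x)\le\gamma.\tag{B.7}$$

Indeed, the hypothesis says that $\min_{v\in V}\max_{\|e\|\le\gamma}\{H_x(v)-\langle\xi-e,(v,1)\rangle\}\ge0$. The minimax theorem then gives $e$ with $\|e\|\le\gamma$ and $\xi-e\in\Omega_x$. In particular, (B.5) implies $d_H(\Omega_x,\Omega_y)\le C\|x-y\|/\tau$.

For $a\in A$ and $x\in W$, define

$$\beta_a(x)=\min_{v\in V\cap2\mathbb B}\{H_x(v)-\langle a,v\rangle\},\qquad\big(\hat a(x),\hat\beta_a(x)\big)=\Pi\big((a,\beta_a(x)),\Omega_x\big).$$

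By (B.5) and (1), the map $\hat a$ is $C/\tau$-Lipschitz. Since $H_{x_W}\ge0$ and $H_{x_W}(0)=0$, one has $0\in\Omega_{x_W}$ and $\beta_a(x_W)\in[-4,0]$. Thus, $\|\hat a(x_W)\|\le C$, and therefore $\|\hat a\|\le C$ throughout $W$.

Suppose that $a$ satisfies (B.6) for a given $(x,z)$. The convex function $\psi(v)=H_x(v)-\langle a,v\rangle-\beta_a(x)$ is nonnegative on $V\cap2\mathbb B$, and $\psi(\bar v)\le\delta$. Let $v\in V$ and $t=\|v-\bar v\|$. If $t\le1$, then $\psi(v)\ge0$. If $t>1$, then $\bar v+(v-\bar v)/t\in V\cap2\mathbb B$, so convexity gives $0\le\delta+\psi(v)/t$. In both cases,

$$\psi(v)\ge-\delta t\ge-2\delta\|(v,1)\|.$$

By (B.7) and (1), the correction moves $(a,\beta_a(x))$ by at most $4\delta$. The corrected affine function lies below $H_x$ on all of $V$, and its gap at $\bar v$ is at most $\delta+4\sqrt2\,\delta<7\delta$.

Returning to the original variables gives the maps $x\mapsto s_0+R\hat a(x)$, $a\in A$, with three properties:

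1. Each is $C\lambda$-Lipschitz on $W$.
2. Each stays within $Ch$ of $s(x,z_Q)$.
3. For every $(x,z)\in W\times Q$, one of their values at $x$ is a $7\epsilon$-subgradient of $f_x$ at $p(x,z)$ over $U$.

*Step 5: Reuse of pieces.* Allowing repetitions, label these maps $\alpha_{W,Q,j}$ for $j=1,\dots,J$, with a common $J\le C(h^2/\epsilon)^{(m+k)/2}$. Color the cubes $W$ by the parities of their $n$ grid indices. Distinct cubes of one color are at least $\tau/2$ apart. For $x\in W$ and $y\in\widetilde W$ in two such cubes, property 2 and (B.4) give

$$\|\alpha_{W,Q,j}(x)-\alpha_{\widetilde W,Q,j}(y)\|\le C(h+\lambda\|x-y\|)\le C\lambda\|x-y\|,$$

because $h=\lambda\tau\le2\lambda\|x-y\|$.

Thus, each choice of a color, $Q$, and $j$ defines one $C\lambda$-Lipschitz map on the union of the cubes of that color. Extend it to $X$ by applying McShane's extension to each coordinate. The number of resulting slopes is

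$$I\le2^n\,Ch^{-m}J\le Ch^k\epsilon^{-(m+k)/2}=C\,N_r(\epsilon,\lambda).$$

By property 3 and the surjectivity of $p(x,\cdot):Z\to U$, they provide a $7\epsilon$-subgradient at every $(x,u)$. With (B.3), all coefficients are $C_2\lambda$-Lipschitz for a constant $C_2\ge1$.

For $\Lambda\ge C_2$, apply this construction with $\lambda=\Lambda/C_2$ and with $\epsilon/7$ in place of $\epsilon$. For $1\le\Lambda<C_2$, use Step 1. ∎

## Appendix C: Proof of Theorem 3

For $h$ with $1/h\in\mathbb N$, let $q_h$ be the piecewise affine interpolant of $v^2/2$ on $h\mathbb Z$. Put $\zeta_h(v)=\operatorname{dist}(v,2h\mathbb Z)$, and define

$$\varphi_h(t,v)=q_h(v)+\frac{\zeta_{h^2}(t)\,\zeta_h(v)}{4h}.$$

On $jh<v<(j+1)h$, its slope in $v$ is

$$\big(j+\tfrac12\big)h+(-1)^j\frac{\zeta_{h^2}(t)}{4h}\in\Big[\big(j+\tfrac14\big)h,\ \big(j+\tfrac34\big)h\Big].\tag{C.1}$$

Hence $\varphi_h$ is convex in $v$ and 1-Lipschitz in each variable on $[-1,1]^2$.

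Let $\chi_1,\chi_2,\chi_3$ be a fixed Lipschitz partition of unity on $[-1,1]$ whose members equal one on $[-1,-3/4]$, $[-1/2,-1/4]$, and $[0,1]$, respectively. For $1/\rho,1/h\in\mathbb N$, set

$$f(x,u)=\theta\Big[\chi_1(x_1)q_\rho(u_1)+\chi_2(x_1)\frac{\|u\|^2}{2}+\chi_3(x_1)\Big(\sum_{j\le k}\varphi_h(x_j,u_j)+\frac12\sum_{j>k}u_j^2\Big)\Big].$$

For a small constant $\theta$ independent of $\rho$ and $h$, this function belongs to $\mathcal C_1$. As in Appendix A, assume that $\epsilon$ is small. Choose

$$1/h=\lceil8\sqrt k\,\Lambda/\theta\rceil,\qquad C_3\sqrt\epsilon\le\rho\le2C_3\sqrt\epsilon,$$

where $C_3$ is fixed in Step 1.

*Step 1: Temperature.* By Fubini's theorem, there are $x$ with $x_1\in[-1,-3/4]$ and a segment across $U$ parallel to $e_1$ on which $\int|g-f|\le C\epsilon$. There are at least $1/\rho$ intervals of length $\rho$ centered at interior knots of $q_\rho$, and their interiors are disjoint. On one of them, the mean error is at most $C\epsilon$, with $C$ independent of $C_3$. For sufficiently large $C_3$, Lemma A.2 applies with $\kappa=\theta\rho$ and $d=\rho/6$. Thus, $T\le C\epsilon$.

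*Step 2: The first term of (3).* Choose $x$ with $x_1\in[-1/2,-1/4]$ and $\int_U|g_x-f_x|\le C\epsilon$. By Fubini's theorem and Markov's inequality, for at least half of the centers $v\in[-1/2,1/2]^m$, the mean error on the cube of side $\sqrt\epsilon$ around $v$ is at most $C\epsilon$. For these centers, Lemma A.1 places some $a_i(x)$ within $C\sqrt\epsilon$ of $\theta v$. Comparing volumes gives $I\ge c\epsilon^{-m/2}$.

This proves the theorem when $\epsilon\ge c_1h^2$, for any fixed $c_1>0$. Assume from now on that $\epsilon<c_1h^2$, with $c_1$ sufficiently small.

*Step 3: The second term of (3).* By averaging, choose a grid cube $D\subset[0,1]^k$ of side $h^2$, and fix the other $n-k$ coordinates of $x$, so that the mean error over $D\times U$ is at most $C\epsilon$.

Consider triples $(y,Q,v)$, where $y\in D$, $Q$ is a grid cube of side $h$ in $[-1,1]^k$, and $v\in[-1/2,1/2]^{m-k}$. With counting measure in $Q$, their total measure is $h^{2k}(2/h)^k=(2h)^k$. For at least half of them, the mean of $|g_y-f_y|$ over $Q\times B_v$ is at most $C\epsilon$, where $B_v$ is as in Appendix A.

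On this box, $f_y$ is within $C\epsilon$ of an affine function with slope $(\sigma_Q(y),\theta v)$. By (C.1), the map $\sigma_Q$ multiplies distances in $D$ by $\nu=\theta/(4h)\ge2\Lambda$. Lemma A.1 therefore assigns to each of these triples an index $i$ satisfying (A.1) with $\sigma=\sigma_Q$.

Also by (C.1), the ranges of $\sigma_Q$ for different cubes $Q$ are at least $\theta h/2$ apart. An index assigned to two different cubes would give

$$\theta h/2\le C\epsilon/h+\Lambda\sqrt k\,h^2\le Cc_1h+\theta h/8,$$

which is impossible for small $c_1$. Each index is thus associated with at most one cube $Q$. By Lemma A.3, it accounts for measure at most

$$C\big(\epsilon/(h\nu)\big)^k\epsilon^{(m-k)/2}\le C\epsilon^{(m+k)/2}.$$

It follows that $I\ge ch^k\epsilon^{-(m+k)/2}\ge c\Lambda^{-k}\epsilon^{-(m+k)/2}$. ∎
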